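\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FPRAS}{\mathsf{FPRAS}}
\newcommand{\FPTAS}{\mathsf{FPTAS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of an FPRAS for Antiferromagnetic Ising Models on Random Regular Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Yang (arXiv, 2026) gave an FPRAS for the antiferromagnetic Ising model on random $\Delta$-regular bipartite graphs when $\Delta$ is large, $\lambda$ is bounded by a constant and $\lambda(1-\beta)\lesssim\Delta^{-1/2}$.
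We give a short, elementary proof for every $\Delta\ge3$ and all $\lambda>0$, $\beta\in[0,1]$ with $\frac{\lambda}{1+\lambda}(1-\beta)<\frac{1}{2\sqrt{\Delta-1}}$.
The only property of the random graph that we use is its second eigenvalue.
The Gibbs weight is the pointwise maximum of $2n+1$ penalized weights, which are soft-constraint versions of the quadratic tilts of Narang and Perkins.
A calculation on four configurations gives a fast sampler for each of them, and a finite identity recovers the partition function.
No concentration estimate for the model, truncation, trickle-down theorem or annealing schedule is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $G=(V,E)$ be a graph, $\lambda>0$ an external field and $\beta\in[0,1]$ an edge interaction.
The \emph{antiferromagnetic Ising model} gives each set $S\subseteq V$ a weight, and its \emph{partition function} is the sum of these weights:
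\[
  w(S)=\lambda^{|S|}\beta^{|E(G[S])|},\qquad \Z_G(\lambda,\beta)=\sum_{S\subseteq V}w(S).
\]
We take $0^0=1$, so that $\beta=0$ is the hard-core model.

On general graphs of bounded degree, the complexity of approximating $\Z_G(\lambda,\beta)$ changes at the uniqueness threshold of the regular tree~\cite{Weitz06,LLY13,SS12,GSV16}.
On bipartite graphs the problem beyond this threshold is $\#\mathrm{BIS}$-hard~\cite{CGGGJSV16}, but random regular bipartite graphs are more tractable.
For the hard-core model on such graphs, Kocurek, Oveis Gharan and Tjowasi~\cite{KOGT26} reached $\lambda=O(\Delta^{-1/2})$, well above the threshold, which is of order $1/\Delta$.
Li and Yang~\cite[Theorem 1.1]{LY26} extended this to the Ising model.
They showed that there are constants $\Delta_0,\lambda_0,C>0$ such that an $\FPRAS$ exists with high probability whenever
\[
  \Delta\ge\Delta_0,\qquad \lambda\le\lambda_0,\qquad \lambda(1-\beta)\le C/\sqrt{\Delta}.
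\]

We give a much shorter proof of their theorem, in the following stronger form.

\begin{theorem}\label{thm:main}
Fix an integer $\Delta\ge3$ and numbers $\lambda>0$, $\beta\in[0,1]$ such that
\[
  \frac{\lambda}{1+\lambda}\,(1-\beta)<\frac{1}{2\sqrt{\Delta-1}}.
\]
There is an $\FPRAS$ for $\Z_G(\lambda,\beta)$ on a class of graphs that contains a uniformly random $\Delta$-regular bipartite graph $G$ on $2n$ vertices with probability $1-o(1)$ as $n\to\infty$.
\end{theorem}

In particular, the theorem of Li and Yang holds with $\Delta_0=3$, $C=1/2$ and any $\lambda_0$.
They asked whether the bound on $\lambda$ is inherent, and Theorem~\ref{thm:main} shows that it can be dropped.
We deduce the theorem from a statement about individual graphs.
Let $\sigma(G)$ be the second largest singular value of the biadjacency matrix of $G$.

\begin{theorem}\label{thm:spectral}
Fix $\Delta\ge3$, $\lambda>0$, $\beta\in[0,1]$ and $\xi\in(0,1)$.
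There is an $\FPRAS$ for $\Z_G(\lambda,\beta)$ on the $\Delta$-regular bipartite graphs $G$ that satisfy
\begin{equation}\label{eq:hyp}
  \frac{\lambda}{1+\lambda}\,(1-\beta)\,\sigma(G)\le1-\xi.
\end{equation}
\end{theorem}

\subsection{Overview of techniques}
Local chains can be slow beyond uniqueness because the occupied vertices favor one of the two sides.
We therefore sort configurations by their \emph{imbalance}, the number of occupied vertices on the left minus the number on the right.

\subsubsection*{\bf Penalized weights}
For each of the $2n+1$ possible imbalances $k$ we define a weight $w_k$ that equals $w$ on configurations of imbalance $k$ and is at most $w$ everywhere.
The contribution of imbalance $k$ to $\Z_G(\lambda,\beta)$ is then the total mass of $w_k$ times the probability that a sample from $w_k$ has imbalance $k$.
This probability may be tiny.
However, the total mass of $w_k$ is at most $\Z_G(\lambda,\beta)$, so an \emph{additive} estimate of the probability is enough.
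For this reason we never need to know which configurations are typical.

\subsubsection*{\bf Bochner's inequality}
We sample from $w_k$ by adding and deleting single vertices.
If $\cL$ is the Laplacian of this chain, expanding $\|\cL f\|^2$ over pairs of vertices reduces the spectral gap to a bound on one explicit quadratic form.
The penalty cancels the top singular value $\Delta$ in that form, and only $\sigma(G)$ remains.

\subsection{Related works and discussion}
The proof in~\cite{LY26} follows~\cite{KOGT26} in fixing the number of occupied vertices on one or both sides.
It needs two concentration inequalities for the pairing model, a truncation of the configuration space, two trickle-down arguments, and an analysis showing that their parameter ranges fit together.
None of these steps appears here.

The work closest to ours is that of Narang and Perkins~\cite{NP26}, who treat the hard-core model under the condition $\lambda\sigma(G)\le1-\xi$.
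The idea of cancelling the top singular value by a quadratic penalty on the imbalance is theirs, and our Lemma~\ref{lem:form} adapts their Lemma~3.1 to soft constraints.
They obtain rapid mixing from a theorem of Chen, Chen, Chen, Yin and Zhang~\cite{CCCYZ25}.
They then write the model as an infinite mixture of tilted models by a discrete Gaussian identity, truncate the mixture, and apply simulated annealing.
Our simplification is to use the penalized weights as minorants of $w$ instead of as components of a mixture.
The two-line Lemma~\ref{lem:envelope} then takes the place of both the Gaussian identity and the truncation, and deleting vertices one at a time~\cite{JVV86} takes the place of annealing.
The use of additive estimates is in the spirit of the Karp--Luby estimator for a union of sets~\cite{KLM89}.

We also prove the mixing bound directly.
Bochner's method for particle systems is due to Boudou, Caputo, Dai Pra and Posta~\cite{BCDP06}; see also Kondratiev, Kuna and Ohlerich~\cite{KKO13}.
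G\"obel, Jenssen, Michelen, Pappik, Perkins and Schiller~\cite{GJMPPS26} used it to reprove the criterion of~\cite{CCCYZ25}.
The inequality~\eqref{eq:bochner} below is a special case of their Lemma~2.3, and we verify it with a four-row table.

Other methods cover other parameters.
Koehler, Lee and Risteski~\cite{KLR22} handle Ising models with a few outlying eigenvalues, which here requires $1-\beta=O(\Delta^{-1/2})$ however small $\lambda$ is.
Geisler, Kang, Sarantis and Wdowinski~\cite{GKSW26} use polymer models to obtain an $\FPTAS$ far inside the non-uniqueness region.
We do not settle the question, raised in~\cite{LY26}, of whether every pair $(\lambda,\beta)$ is tractable on random regular bipartite graphs.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} records the standard facts we use.
Section~\ref{sec:penalty} introduces the penalized weights, and Section~\ref{sec:gap} shows how to sample from them.
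The algorithm and the proofs of both theorems are in Section~\ref{sec:algorithm}.

\subsection*{Statement on AI use}
The proofs and the text of this paper were produced by Claude, an AI model.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $G$ is a simple $\Delta$-regular bipartite graph on $V=V_L\cup V_R$ with $|V_L|=|V_R|=n$.
We write $S+v$ for $S\cup\{v\}$ and $d_S(v)$ for the number of neighbors of $v$ in $S$.
The symbols $I$ and $J$ denote identity and all-one matrices of the appropriate size, and $\|\cdot\|_2$ is the Euclidean or spectral norm.

\subsection{Markov chains and mixing time}
For a distribution $\pi$ on a finite set, let $\langle f,g\rangle_\pi=\sum_x\pi(x)f(x)g(x)$, with norm $\|\cdot\|_\pi$.
We use the usual bound on total variation distance by the spectral gap (see~\cite[Chapter 12]{LP17}).

\begin{fact}\label{fact:mixing}
Let $P$ be an irreducible chain, reversible with respect to $\pi$, whose eigenvalues other than $1$ lie in $[0,1-\gamma]$.
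Then $\TV(P^t(x,\cdot),\pi)\le\frac12\pi(x)^{-1/2}e^{-\gamma t}$ for every state $x$ and every integer $t\ge0$.
\end{fact}

\subsection{Approximation algorithms}
Given $G$ and $\eps\in(0,1)$, an $\FPRAS$ for $Z=\Z_G(\lambda,\beta)$ runs in time polynomial in $n$ and $1/\eps$, and with probability at least $3/4$ returns $\wh Z$ with $|\wh Z-Z|\le\eps Z$.
We treat arithmetic as exact.\footnote{For rational $\lambda$ and $\beta$, all weights and transition probabilities below are rationals of polynomial length. Real parameters can be rounded to $O(\log(n/\eps))$ digits, $\lambda$ down and $\beta$ up. This preserves~\eqref{eq:hyp} and changes each weight by a negligible factor.}
Probabilities are estimated using Hoeffding's inequality~\cite{Hoeffding63}: the average of $T$ independent $\{0,1\}$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2Ts^2}$.

\subsection{Random regular bipartite graphs}
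Let $A_G\in\{0,1\}^{V_L\times V_R}$ be the biadjacency matrix of $G$, and put
\[
  B=A_G-\frac{\Delta}{n}J.
\]
By regularity, the all-one vectors are singular vectors of $A_G$ for its largest singular value $\Delta$.
Hence $\sigma(G)=\|B\|_2$.
This number is also the second largest eigenvalue of the adjacency matrix of $G$.

\begin{proposition}[Brito, Dumitriu and Harris~\cite{BDH22}]\label{prop:spectrum}
Fix $\Delta\ge3$ and $s>0$.
A uniformly random $\Delta$-regular bipartite graph $G$ on $2n$ vertices satisfies $\sigma(G)\le2\sqrt{\Delta-1}+s$ with probability $1-o(1)$.
\end{proposition}

\section{Penalized Ising Models on Regular Bipartite Graphs}\label{sec:penalty}

In this section and the next, we assume~\eqref{eq:hyp} and $n\ge2\Delta/\xi$.
Write $Z=\Z_G(\lambda,\beta)$ and
\[
  \theta=1-\frac{(1-\beta)\Delta}{n}\in\Big[1-\frac\xi2,\,1\Big],\qquad m(S)=|S\cap V_L|-|S\cap V_R|.
\]
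For each integer $k$ with $|k|\le n$, define the \emph{penalized weight}
\[
  w_k(S)=w(S)\,\theta^{j(j-1)/2},\qquad\text{where } j=m(S)-k.
\]
For $U\subseteq V$, let $W_k(U)=\sum_{S\subseteq U}w_k(S)$, and let $\pi_{k,U}=w_k/W_k(U)$ be the corresponding distribution on subsets of $U$.

\subsection{Recovering the partition function}

\begin{lemma}\label{lem:envelope}
Let $q_k$ be the probability that $m(S)=k$ when $S\sim\pi_{k,V}$. Then
\[
  W_k(V)\le Z\quad\text{for every }k,\qquad\text{and}\qquad Z=\sum_{k=-n}^{n}W_k(V)\,q_k.
\]
\end{lemma}

\begin{proof}
Since $j(j-1)\ge0$ for every integer $j$, we have $w_k\le w$.
Equality holds when $m(S)=k$, so $W_k(V)q_k=\sum_{S:\,m(S)=k}w(S)$.
\end{proof}

\subsection{Pair interactions}
Fix $k$.
For $v\notin S$, again with $j=m(S)-k$, the definition of $w_k$ gives
\begin{equation}\label{eq:rates}
  w_k(S+v)=r_v(S)\,w_k(S),\qquad\text{where}\quad
  r_v(S)=\begin{cases}\lambda\beta^{d_S(v)}\theta^{j},& v\in V_L,\\[2pt] \lambda\beta^{d_S(v)}\theta^{1-j},& v\in V_R.\end{cases}
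\end{equation}
These ratios are bounded.
Indeed $|j|\le2n$, and $\theta\ge1-\Delta/n\ge4^{-\Delta/n}$ because $\Delta/n\le1/2$.
Hence, with $\Lambda=1+16^{\Delta}\lambda$,
\begin{equation}\label{eq:bounded}
  1+r_v(S)\le\Lambda,\qquad\text{and so}\qquad W_k(U+v)\le\Lambda\,W_k(U)\quad\text{for }v\notin U.
\end{equation}

Adding a vertex changes $j$ by $\pm1$.
So for distinct $u,v\notin S$,
\begin{equation}\label{eq:pair}
  r_v(S+u)=K_{uv}\,r_v(S),\qquad\text{where}\quad
  K_{uv}=\begin{cases}\theta,& u,v\text{ on the same side},\\ \beta/\theta,& u,v\text{ adjacent},\\ 1/\theta,&\text{otherwise}.\end{cases}
\end{equation}
Set $K_{vv}=0$.
For $u\in V_L$ and $v\in V_R$ we have $\theta K_{uv}=1-(1-\beta)A_G(u,v)=\theta-(1-\beta)B(u,v)$; this is the reason for the choice of $\theta$.
In block form,
\begin{equation}\label{eq:blocks}
  J-K=\begin{pmatrix}(1-\theta)J+\theta I&\frac{1-\beta}{\theta}B\\[4pt] \frac{1-\beta}{\theta}B^{\top}&(1-\theta)J+\theta I\end{pmatrix}.
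\end{equation}

\begin{lemma}\label{lem:form}
Let $S\subseteq U\subseteq V$, and let $g_v$ be a real number for each $v\in U\setminus S$.
Define $z\in\mathbb R^V$ by $z_v=r_v(S)g_v$ for $v\in U\setminus S$ and $z_v=0$ otherwise. Then
\[
  z^{\top}(J-K)z\ \ge\ -\Big(1-\frac\xi2\Big)\sum_{v\in U\setminus S}r_v(S)\,g_v^2.
\]
\end{lemma}

\begin{proof}
Let $x$ and $y$ be the restrictions of $z$ to $V_L$ and $V_R$, and put $c=1-\xi/2\le\theta$.
By~\eqref{eq:hyp}, $(1-\beta)\sigma(G)\le c^2(1+1/\lambda)$.
Since $J$ is positive semidefinite, \eqref{eq:blocks} gives
\[
  z^{\top}(J-K)z\ \ge\ c\big(\|x\|_2^2+\|y\|_2^2\big)-2c\Big(1+\frac1\lambda\Big)\|x\|_2\|y\|_2\ \ge\ -c\cdot\frac{2\|x\|_2\|y\|_2}{\lambda}.
\]
On the other hand, $r_v(S)$ is at most $\lambda\theta^{j}$ on $V_L$ and at most $\lambda\theta^{1-j}$ on $V_R$.
By the AM--GM inequality and $\theta\le1$,
\[
  \sum_{v\in U\setminus S}r_v(S)\,g_v^2\ \ge\ \frac{\|x\|_2^2}{\lambda\theta^{j}}+\frac{\|y\|_2^2}{\lambda\theta^{1-j}}\ \ge\ \frac{2\|x\|_2\|y\|_2}{\lambda}.\qedhere
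\]
\end{proof}

\section{Spectral Gap for Penalized Models}\label{sec:gap}

Fix $k$ and $U\subseteq V$, and write $\pi=\pi_{k,U}$.
In this section all sets $S$ are subsets of $U$.
For a function $f\colon 2^U\to\mathbb R$ and a vertex $v\in U\setminus S$, let $\partial_vf(S)=f(S+v)-f(S)$.
Define $\cL=\sum_{v\in U}\cL_v$ by
\[
  \cL_vf(S)=-r_v(S)\,\partial_vf(S),\qquad \cL_vf(S+v)=\partial_vf(S)\qquad(v\notin S).
\]
Pairing $S$ with $S+v$ and using $\pi(S+v)=r_v(S)\pi(S)$, we get
\begin{equation}\label{eq:dirichlet}
  \langle f,\cL f\rangle_\pi=\sum_S\pi(S)\sum_{v\in U\setminus S}r_v(S)\,\big(\partial_vf(S)\big)^2\ \ge\ 0.
\end{equation}

\begin{lemma}\label{lem:gap}
Every $f\colon 2^U\to\mathbb R$ satisfies $\|\cL f\|_\pi^2\ge\frac\xi2\langle f,\cL f\rangle_\pi$.
\end{lemma}

\begin{proof}
Let $z_v(S)=r_v(S)\partial_vf(S)$ for $v\in U\setminus S$, and $z_v(S)=0$ otherwise.
We expand $\|\cL f\|_\pi^2=\sum_{u,v}\langle\cL_uf,\cL_vf\rangle_\pi$.
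For $u=v$, the same pairing as above gives
\[
  \|\cL_vf\|_\pi^2=\sum_{S\not\ni v}\pi(S)\Big(z_v(S)^2+r_v(S)\big(\partial_vf(S)\big)^2\Big).
\]

For $u\ne v$, group the configurations into quadruples $S,\,S+u,\,S+v,\,S+u+v$ with $u,v\notin S$.
Fix one quadruple, and write $r_u=r_u(S)$, $r_v=r_v(S)$, $a=\partial_uf(S)$ and $b=\partial_vf(S)$.
Then $\partial_uf(S+v)=a+h$ and $\partial_vf(S+u)=b+h$ for the same number $h$.
By~\eqref{eq:rates} and~\eqref{eq:pair}, the values on the quadruple are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc}
        & \pi                   & \cL_uf            & \cL_vf\\ \hline
  S     & \pi(S)                & -r_ua             & -r_vb\\
  S+u   & \pi(S)\,r_u           & a                 & -K_{uv}r_v(b+h)\\
  S+v   & \pi(S)\,r_v           & -K_{uv}r_u(a+h)   & b\\
  S+u+v & \pi(S)\,K_{uv}r_ur_v  & a+h               & b+h
\end{array}
\]
Multiplying along each row and adding, we see that the quadruple contributes
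\[
  \pi(S)\,r_ur_v\big((1-K_{uv})ab+K_{uv}h^2\big)\ \ge\ \pi(S)\,(1-K_{uv})\,z_u(S)z_v(S)
\]
to $\langle\cL_uf,\cL_vf\rangle_\pi$.
Sum over all $u,v$, using $K_{vv}=0$ and~\eqref{eq:dirichlet}, to obtain
\begin{equation}\label{eq:bochner}
  \|\cL f\|_\pi^2\ \ge\ \langle f,\cL f\rangle_\pi+\sum_S\pi(S)\,z(S)^{\top}(J-K)\,z(S).
\end{equation}
By Lemma~\ref{lem:form} and~\eqref{eq:dirichlet}, the last sum is at least $-(1-\xi/2)\langle f,\cL f\rangle_\pi$.
\end{proof}

Consider the following Markov chain $P$.
From the state $S$, choose $v\in V$ uniformly.
If $v\in S$, delete it with probability $1/(2\Lambda)$.
If $v\in U\setminus S$, add it with probability $r_v(S)/(2\Lambda)$.
In all other cases, stay at $S$.

\begin{proposition}\label{prop:sampler}
For every $\eta\in(0,1)$ and every integer $t\ge8n\Lambda\xi^{-1}\big(n\ln\Lambda+\ln(1/\eta)\big)$, we have $\TV(P^t(\emptyset,\cdot),\pi)\le\eta/2$.
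\end{proposition}

\begin{proof}
By~\eqref{eq:rates}, the chain never leaves the support of $\pi$ and is reversible with respect to $\pi$.
It is irreducible on the support, since deletions lead from any state to $\emptyset$.
By~\eqref{eq:bounded} it stays put with probability at least $1/2$, so its eigenvalues are nonnegative.

On the support, $P=I-\cL/(4n\Lambda)$.
Let $f$ be an eigenfunction of $\cL$ there, with eigenvalue $\gamma\ne0$, and extend $f$ by zero to $2^U$.
Then $\gamma>0$ by~\eqref{eq:dirichlet}, and $\gamma^2\ge\gamma\xi/2$ by Lemma~\ref{lem:gap}.
So every eigenvalue of $P$ other than $1$ is at most $1-\xi/(8n\Lambda)$.
Finally, $\pi(\emptyset)=W_k(\emptyset)/W_k(U)\ge\Lambda^{-2n}$ by~\eqref{eq:bounded}, and Fact~\ref{fact:mixing} gives the claim.
\end{proof}

\section{Design of the Approximation Algorithm}\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
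If $n<2\Delta/\xi$, we compute $Z$ by enumeration.
Otherwise, list the vertices as $v_1,\dots,v_{2n}$ and let $U_i=\{v_1,\dots,v_i\}$, with $U_0=\emptyset$.
For $|k|\le n$ and $1\le i\le2n$, let $p_{k,i}$ be the probability that $v_i\notin S$ when $S\sim\pi_{k,U_i}$.
By~\eqref{eq:bounded} and telescoping,
\begin{equation}\label{eq:telescope}
  p_{k,i}=\frac{W_k(U_{i-1})}{W_k(U_i)}\ge\frac1\Lambda,\qquad
  W_k(V)=\frac{\theta^{k(k+1)/2}}{\prod_{i=1}^{2n}p_{k,i}}.
\end{equation}

\emph{The algorithm.}
Put $\eta=\eps/(20n\Lambda)$.
There are $N=(2n+1)^2$ probabilities $p_{k,i}$ and $q_k$.
Estimate each of them by its frequency among $\lceil2\eta^{-2}\ln(8N)\rceil$ independent samples from Proposition~\ref{prop:sampler}.
Call the estimates $\wh p_{k,i}$ and $\wh q_k$, and output
\[
  \wh Z=\sum_{k=-n}^{n}\wh W_k\,\wh q_k,\qquad\text{where}\quad \wh W_k=\frac{\theta^{k(k+1)/2}}{\prod_{i=1}^{2n}\wh p_{k,i}}.
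\]
(Output $0$ if some $\wh p_{k,i}$ vanishes.)
The running time is bounded by a polynomial of absolute degree in $n$, $1/\eps$, $\Lambda$ and $1/\xi$, and the last two are constants.

\emph{The error.}
Each estimate has bias at most $\eta/2$.
By Hoeffding's inequality, it differs from its mean by more than $\eta/2$ with probability at most $1/(4N)$.
So with probability at least $3/4$, all $N$ estimates have additive error at most $\eta$.
Suppose that this happens.
By~\eqref{eq:telescope}, each $\wh p_{k,i}$ has relative error at most $\eta\Lambda=\eps/(20n)$.
Therefore $1-\eps/10\le W_k(V)/\wh W_k\le e^{\eps/10}$, which implies $|\wh W_k-W_k(V)|\le\frac\eps9W_k(V)$.
Using both parts of Lemma~\ref{lem:envelope},
\[
  |\wh Z-Z|\ \le\ \sum_{k=-n}^{n}\Big(|\wh W_k-W_k(V)|\,q_k+\wh W_k\,\eta\Big)
  \ \le\ \frac\eps9Z+(2n+1)\cdot2Z\eta\ \le\ \eps Z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
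By hypothesis, we can fix $s>0$ and $\xi\in(0,1)$ such that
\[
  \frac{\lambda}{1+\lambda}(1-\beta)\big(2\sqrt{\Delta-1}+s\big)\le1-\xi.
\]
By Proposition~\ref{prop:spectrum}, the random graph satisfies~\eqref{eq:hyp} with probability $1-o(1)$.
Now apply Theorem~\ref{thm:spectral}.
\end{proof}

\end{document}
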